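\documentclass[reqno,a4paper,10pt]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amssymb}

\newcommand{\tf}{t_\mathrm{f}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\zz}{\mathbf{z}}
\newcommand{\out}{\mathsf{s}}
\newcommand{\dTV}{d_{\mathrm{TV}}}
\DeclareMathOperator{\sol}{sol}
\DeclareMathOperator{\meas}{meas}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\begin{document}

\title[On the Optimal Control in Mixed-Integer Problems]{Lipschitz Continuity of the Law of the Optimal Control in Mixed-Integer Optimal Control Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}


\keywords{Parametric optimal control; mixed-integer optimal control problems; stability of optimal controls; smoothed analysis; total variation distance}

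\begin{abstract}
We study how the solutions of mixed-integer optimal control problems on Banach spaces depend on the data. Since they can jump, we add Gaussian terms of size $\varepsilon$ to the cost and to finitely many constraint functionals. For smooth semilinear dynamics and arbitrary combinatorial restrictions on the controls, we prove that the law of the optimal control is then Lipschitz continuous in total variation, jointly in the initial data, the costs and these constraints. The constant is $O(1/\varepsilon)$, and no convexity, constraint qualification or second-order condition is needed. For the problem without noise, a Slater-type condition yields a randomized selection of feasible $\eta$-optimal controls with Lipschitz constant $O(1/\eta)$. An example shows that both orders are optimal.
\end{abstract}

\maketitle

\section{Introduction}
This paper concerns the stability of optimal controls in problems that combine continuous and discrete decisions. Gugat and Hante \cite{GH} proved that the optimal \emph{value} of such a problem is locally Lipschitz continuous in the initial data and the costs. For convex problems with a Slater point for every integer control, they also allowed perturbations of the constraints. They left the stability of the optimal \emph{control} open. In applications it is the control that is implemented, and one would like to know whether a computed switching schedule survives a small change of the data.

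For bang-bang problems, Lipschitz estimates are available near a reference solution that satisfies structural and second-order conditions \cite{Felgenhauer,OsmolovskiiVeliov}. Qualitative stability holds for a residual set of linear perturbations of the cost \cite{DCW}. These results are local and concern convex sets of controls. With dwell times or logical restrictions, the admissible set has many components. The minimizer jumps between them, and components vanish when constraints move, which is why Slater conditions are needed even for the value \cite{Williams,GH}. The first example of \cite{GH} already limits what can be true.

\begin{example}\label{ex:lower}
For $\lambda\in[-1,1]$, minimize $y(1)$ subject to
\[
\dot y=vy,\qquad y(0)=\lambda,\qquad v(t)\in\{0,1\}.
\]
The cost is $\lambda e^z$ with $z=\int_0^1v\,dt$, so the optimal control jumps at $\lambda=0$. If a dwell time leaves only the two constant controls, every selection of sufficiently accurate controls jumps as well. Suppose therefore that a control $v_\lambda$, possibly with values in $[0,1]$, is chosen at random, with expected cost within $\eta\le1/4$ of the optimum. Since $e^z-1\ge z$ and $e-e^z\ge1-z$, we have $\EE z\le1/4$ for $\lambda=4\eta$ and $\EE z\ge3/4$ for $\lambda=-4\eta$. Thus the Lipschitz constant of $\lambda\mapsto\EE z$, and hence that of the law of $v_\lambda$ in total variation, is at least $1/(16\eta)$.
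\end{example}

We show that the order in this lower bound is attained in a very general setting. As in smoothed analysis \cite{SpielmanTeng,BeierVoecking}, we add Gaussian terms of size $\varepsilon$ to the cost and the constraint functionals. They are running costs with Brownian coefficients and do not depend on the system. Our main result, Theorem~\ref{thm:main}, states that the resulting optimal control $w(\lambda)$ satisfies
\[
\bigl|\PP(w(\lambda_1)\in E)-\PP(w(\lambda_2)\in E)\bigr|\le\frac C\varepsilon\,|\lambda_1-\lambda_2|
\]
for every Borel set $E$ of controls. The parameter ranges over a bounded subset of a Banach space, and $C$ is independent of the restrictions on the controls. For fixed constraints, we also compare the two controls for the same realization of the noise (Theorem~\ref{thm:mean}). Under a Slater-type condition, we deduce a Lipschitz selection of exactly feasible, nearly optimal controls for the original problem (Theorem~\ref{thm:selection}).

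The closest earlier results come from learning theory and differential privacy. Suggala and Netrapalli \cite{SuggalaNetrapalli} bound the mean displacement of a randomly tilted nonconvex minimizer, with a constant that is quadratic in the dimension. Near-maximizers of Gaussian processes are studied in \cite{BDGR,Ota}. Stability of the law of a tilted minimizer is known in finite dimensions for strongly convex problems \cite{CMS,KST} and for nonconvex problems on sets of uniformly separated points \cite{NRVW}. Lipschitz continuous randomized algorithms for graph problems are constructed in \cite{KumabeYoshida}. For control problems we need an inequality that involves neither dimension nor separation and that allows the feasible set to move. This is Theorem~\ref{thm:finite}, which to our knowledge is new also in finite dimensions.

\section{Setting and Preliminaries}
Let $A$ generate a strongly continuous semigroup $\{T(t)\}_{t\ge0}$ on a Banach space $Y$, and let $\Lambda_0$ be a bounded subset of a Banach space. For $\lambda\in\Lambda_0$, we consider mild solutions \cite{Pazy} on $[0,\tf]$ of
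\begin{equation}\label{eq:sys}
\dot y=Ay+f_0(\lambda,y)+\sum_{j=1}^m w_j(t)f_j(\lambda,y),\qquad y(0)=y_0(\lambda).
\end{equation}
The input $w$ encodes an integer control $v$ and a bounded ordinary control $u$. Typically, its components are the indicator functions of the modes and their products with the components of $u$, as in \cite{HanteSager}. For purely integer controls, this form is no restriction. After scaling, $w$ lies in
\[
\BB=\{w\in L^\infty(0,\tf;\RR^m): |w_j|\le1\text{ a.\,e.},\ j=1,\dots,m\}.
\]
Let $W\subset\BB$ be an \emph{arbitrary} nonempty set of admissible inputs, and let $R\colon W\to\RR$ be an \emph{arbitrary} function that is bounded below. The set $W$ may express dwell times, a time grid or anticipating restrictions that couple $u$ and $v$, and $R$ may contain switching costs. We assume that \eqref{eq:sys} has a unique solution for every $w\in\BB$. Inserting it into a cost and into $M\ge0$ constraint functionals gives functions $J_0,\dots,J_M\colon\Lambda_0\times\BB\to\RR$ and the problem
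\begin{equation}\label{eq:P}
\left.\begin{array}{l}
\text{minimize}~R(w)+J_0(\lambda,w)~\text{subject to}\\
\quad w\in W,\quad J_k(\lambda,w)\le0,~k=1,\dots,M.
\end{array}\right\}
\end{equation}

For an input $w$, we set
\[
z_j(t)=\int_0^tw_j\,ds,\qquad z_{ij}(t)=\int_0^tz_iw_j\,ds,\qquad
\|w\|_*^2=|z(\tf)|^2+\int_0^{\tf}|z|^2\,dt,
\]
where $z=(z_1,\dots,z_m)$. On $\BB$, convergence in $\|\cdot\|_*$ is weak-$*$ convergence, so $\BB$ is a compact metric space. We collect all $z_j$ and $z_{ij}$ in a path $\zz$ and define
\[
Z(w)=(\zz(\tf),\zz)\in H:=\RR^{m+m^2}\times L^2(0,\tf;\RR^{m+m^2}).
\]
The map $Z$ is continuous on $\BB$, and $|Z(w)-Z(\tilde w)|\ge\|w-\tilde w\|_*$.

Let $b_k$ be standard normal variables and $\beta_k$ standard Brownian motions in $\RR^{m+m^2}$, all independent, and put
\begin{equation}\label{eq:noise}
X_k(w)=b_k+\int_0^{\tf}\beta_k(\tf+1-t)\cdot\dot\zz(t)\,dt,\qquad k=0,\dots,M.
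\end{equation}
Thus each input $w_j$ is charged a random price that is affine in the accumulated inputs $z_i$. The functions $X_k$ are continuous on $\BB$, and Fubini's theorem gives
\begin{equation}\label{eq:cov}
\EE\,X_k(w)X_k(\tilde w)=1+\langle Z(w),Z(\tilde w)\rangle .
\end{equation}
The numbers $r=\max_\BB|Z|$ and $\bar\omega=\EE\max_\BB|X_0|$ are finite and depend only on $m$ and $\tf$. For $\varepsilon>0$, we study the problem
\begin{equation}\label{eq:Peps}
\left.\begin{array}{l}
\text{minimize}~R(w)+J_0(\lambda,w)+\varepsilon X_0(w)~\text{subject to}\\
\quad w\in W,\quad J_k(\lambda,w)+\varepsilon X_k(w)\le0,~k=1,\dots,M.
\end{array}\right\}
\end{equation}

\begin{definition}
If \eqref{eq:Peps} is infeasible, we set $\out(\lambda)=\dagger$. If it is feasible with optimal value $\nu^\varepsilon(\lambda)$, and all minimizing sequences converge in $\BB$ to the same limit $w(\lambda)$, we set $\out(\lambda)=(w(\lambda),\nu^\varepsilon(\lambda))$. We call $\out(\lambda)$ the \emph{solution} of \eqref{eq:Peps}. It belongs to $(\BB\times\RR)\cup\{\dagger\}$, where $\dagger$ is an isolated point.
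\end{definition}

If the sublevel sets of $R$ are closed in $\BB$, then $w(\lambda)$ lies in $W$ and is the unique optimal control in the usual sense. This covers finite sets $W$ and integer controls with a minimum dwell time or with switching costs. For unrestricted switching, $w(\lambda)$ is an optimal relaxed control.

Our results use the dynamics only through the following property.

\begin{assumption}\label{ass:exp}
Each $J_k(\lambda,\cdot)$ is continuous on $\BB$. There is $L>0$ such that, for all $k$, all $\lambda_1,\lambda_2\in\Lambda_0$ and all $w\in\BB$, the function $h=J_k(\lambda_2,\cdot)-J_k(\lambda_1,\cdot)$ and some $G\in H$ satisfy $\max\{|h(w)|,|G|\}\le L|\lambda_1-\lambda_2|$ and
\[
|h(\tilde w)-h(w)-\langle G,Z(\tilde w)-Z(w)\rangle|\le L|\lambda_1-\lambda_2|\,|Z(\tilde w)-Z(w)|^2,\quad\tilde w\in\BB.
\]
\end{assumption}

It holds whenever the data are smooth. By appending $\lambda$, the time and any running costs to the state, we may suppose that the functionals are of terminal type and that $\lambda$ enters only through $y_0$. Let $Y_l=D(A^l)$, with graph norm $|\cdot|_l$.

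\begin{assumption}\label{ass:smooth}
The $f_j$ do not depend on $\lambda$, and $J_k=\psi_k(y(\tf))$. The maps $\psi_k\colon Y\to\RR$ and $f_j\colon Y_l\to Y_l$, $l=0,1,2$, are of class $C^3$, with derivatives bounded on bounded sets. The map $y_0\colon\Lambda_0\to Y_2$ is Lipschitz continuous, and the solutions of \eqref{eq:sys} are bounded in $C([0,\tf];Y_2)$, uniformly for $\lambda\in\Lambda_0$ and $w\in\BB$.
\end{assumption}

For ordinary differential equations this asks only for $C^3$ data and bounded trajectories. In Section~\ref{sec:ex} we verify Assumption~\ref{ass:exp} directly for a problem with less regular data. The next proof uses Goh's integration by parts \cite{Goh}; see \cite{ABK} for a semigroup version. Treating the $z_{ij}$ as additional variables is an idea from rough path theory \cite{Lyons}.

\begin{lemma}\label{lem:exp}
Assumption~\ref{ass:smooth} implies Assumption~\ref{ass:exp}. It also implies that the state in $L^2(0,\tf;Y)$ is Lipschitz continuous in $(\lambda,w)$, with $\|\cdot\|_*$ as the norm for $w$.
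\end{lemma}

\begin{proof}
We first fix the initial state and one functional $J=\psi(y(\tf))$. Using only two derivatives of the data, we show that for each $w\in\BB$ there is $G\in H$ with $|G|\le C$ and
\begin{equation}\label{eq:expJ}
|J(\tilde w)-J(w)-\langle G,Z(\tilde w)-Z(w)\rangle|\le C\|\tilde w-w\|_*^2,\qquad\tilde w\in\BB.
\end{equation}
Let $y,\tilde y$ be the states for $w,\tilde w$. Put $e=\tilde y-y$, $\xi=\tilde z-z$ and $f(y,w)=f_0(y)+\sum_jw_jf_j(y)$. The states are bounded in $C([0,\tf];Y_2)$ and hence, by the equation, in $W^{1,\infty}(0,\tf;Y_1)$. The same is true for $g_j=f_j(y)$. Integration by parts in $Y_1$ gives
\[
\begin{aligned}
e(t)={}&\int_0^tT(t-s)\bigl(f(\tilde y,\tilde w)-f(y,\tilde w)\bigr)\,ds\\
&+\sum_j\Bigl(\xi_j(t)g_j(t)-\int_0^tT(t-s)(\dot g_j-Ag_j)\xi_j\,ds\Bigr).
\end{aligned}
\]
By Gronwall's inequality, $|e(t)|_1\le C(|\xi(t)|+\int_0^t|\xi|\,ds)$. Therefore
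\begin{equation}\label{eq:e}
|e(\tf)|_1+\|e\|_{L^2(0,\tf;Y_1)}\le C\|\tilde w-w\|_*.
\end{equation}

Let $U(t,s)$ be the evolution operator on $Y$ of the equation linearized along $(y,w)$, and let $p(t)=\psi'(y(\tf))U(\tf,t)\in Y^*$. For $g\in C([0,\tf];Y_1)\cap W^{1,\infty}(0,\tf;Y)$, the variation of constants formula on $[t,\tf]$ shows that $pg$ is Lipschitz continuous, with
\begin{equation}\label{eq:adj}
\frac{d}{dt}(pg)=p\,\bigl(\dot g-Ag-f_y(y,w)g\bigr).
\end{equation}
For $g=e$, the bracket equals $\sum_j\dot\xi_jf_j(\tilde y)+O(|e|_0^2)$. Taylor's formula for $\psi$ and \eqref{eq:e} yield
\begin{equation}\label{eq:first}
J(\tilde w)-J(w)=\sum_j\int_0^{\tf}\dot\xi_j\,pf_j(\tilde y)\,dt+O(\|\tilde w-w\|_*^2).
\end{equation}
Put $g_{ij}=f_j'(y)f_i(y)$ and $\rho_j=f_j(\tilde y)-g_j-\sum_i\xi_ig_{ij}$. The $g_{ij}$ are bounded in $C([0,\tf];Y_1)\cap W^{1,\infty}(0,\tf;Y)$. By \eqref{eq:adj}, the scalar functions $\sigma_j=pg_j$ and $\sigma_{ij}=pg_{ij}$ are bounded in $W^{1,\infty}$. They do not depend on $\tilde w$. Moreover,
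\[
\dot\rho_j=f_j'(\tilde y)\bigl(A\tilde y+f(\tilde y,\tilde w)\bigr)-f_j'(y)\bigl(Ay+f(y,\tilde w)\bigr)-\sum_i\xi_i\dot g_{ij},
\]
so that $|\rho_j|_1+|\dot\rho_j|_0\le C(|e|_1+|\xi|)$. By \eqref{eq:adj}, this bound also holds for $p\rho_j$ and its derivative. Integration by parts and \eqref{eq:e} give $\int_0^{\tf}\dot\xi_j\,p\rho_j\,dt=O(\|\tilde w-w\|_*^2)$. Hence \eqref{eq:first} becomes
\[
J(\tilde w)-J(w)=\int_0^{\tf}\Bigl(\sum_j\sigma_j\dot\xi_j+\sum_{i,j}\sigma_{ij}\xi_i\dot\xi_j\Bigr)dt+O(\|\tilde w-w\|_*^2).
\]
With $\xi_{ij}=\tilde z_{ij}-z_{ij}$, we have
\[
\xi_i\dot\xi_j=\dot\xi_{ij}-z_i\dot\xi_j-w_j\xi_i .
\]
We insert this identity and integrate the terms containing $\dot\xi_j$ or $\dot\xi_{ij}$ by parts. Their coefficients are bounded in $W^{1,\infty}$. The result is a bounded linear functional of $Z(\tilde w)-Z(w)$ whose coefficients depend only on $w$. This proves \eqref{eq:expJ}.

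Now let $d=|\lambda_1-\lambda_2|>0$, and let $y^1,y^2$ be the states for $\lambda_1,\lambda_2$ and the same input. By Gronwall's inequality, $\zeta=(y^2-y^1)/d$ is uniformly bounded in $Y_2$. Together with \eqref{eq:e}, this gives the assertion on the states and the continuity of $J_k$. The pair $(y^1,\zeta)$ solves a system of the form \eqref{eq:sys} on $Y\times Y$ with vector fields
\[
(y,\zeta)\mapsto\Bigl(f_j(y),\int_0^1f_j'(y+\theta d\zeta)\zeta\,d\theta\Bigr).
\]
The quotient $(J_k(\lambda_2,\cdot)-J_k(\lambda_1,\cdot))/d$ is the terminal value of $\int_0^1\psi_k'(y+\theta d\zeta)\zeta\,d\theta$. These data and their first two derivatives are bounded on bounded sets, uniformly in $d$. Applying \eqref{eq:expJ} to this system and multiplying by $d$ gives Assumption~\ref{ass:exp}.
\end{proof}

We will reduce \eqref{eq:Peps} to finite sets. Choose $w^1,w^2,\ldots\in W$ such that the points $(w^i,R(w^i))$ are dense in the graph of $R$. Let $\out_n(\lambda)$ be the solution of \eqref{eq:Peps} with $W$ replaced by $W_n=\{w^1,\dots,w^n\}$. It is defined almost surely, because ties have probability zero by \eqref{eq:cov}. The uniqueness argument below is standard; compare \cite{KimPollard}.

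\begin{lemma}\label{lem:approx}
Let Assumption~\ref{ass:exp} hold and let $\lambda\in\Lambda_0$. Almost surely, $\out(\lambda)$ is defined and $\out_n(\lambda)\to\out(\lambda)$.
\end{lemma}

\begin{proof}
We use twice the following consequence of the theorems of Fubini and Cameron--Martin. If a measurable set of realizations meets every line in a fixed Cameron--Martin direction in a countable set, then it has probability zero.

Let $V(\theta)\in(-\infty,\infty]$ be the infimum of the cost in \eqref{eq:Peps} over those $w^i$ whose constraint values are all less than $\theta$. By density and continuity, the corresponding infimum over $W$ is the same. Thus $V(0+)\le\nu^\varepsilon(\lambda)\le V(0)$. The function $V$ is monotone, and changing $\theta$ amounts to shifting $(b_1,\dots,b_M)$ along the diagonal. Hence $V(0+)=\nu^\varepsilon(\lambda)=V(0)$ almost surely. If this value is infinite, then $\out_n(\lambda)=\out(\lambda)=\dagger$ for all $n$. Otherwise, the minimizers over $W_n$ exist for large $n$ and form a minimizing sequence.

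Consider the second case, and let $\chi\in C^1([0,\tf];\RR^m)$. Adding $\varepsilon\theta\int\chi\cdot w\,dt$ to the cost is a Cameron--Martin shift of $\beta_0$. Under this shift, $V(0)$ becomes a finite concave function $V_\chi(\theta)$. Almost surely, $V_\chi$ is differentiable at $0$ and equals the shifted optimal value for all rational $\theta$. For such $\theta$, every accumulation point $w$ of a minimizing sequence satisfies
\[
V_\chi(\theta)\le V_\chi(0)+\varepsilon\theta\int_0^{\tf}\chi\cdot w\,dt .
\]
Thus $\varepsilon\int\chi\cdot w\,dt=V_\chi'(0)$. Countably many $\chi$ determine $w$, and $\BB$ is compact, so all minimizing sequences have the same limit.
\end{proof}

\section{Perturbation of the initial data and the costs}
In this section the constraints do not depend on $\lambda$, and we compare two optimal controls for the same realization of the noise. For a finite subset $S$ of a Euclidean space, with standard Gaussian vector $x$, let
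\[
\omega(S)=\EE\max_{s\in S}\langle x,s\rangle
\]
be its Gaussian width. By \eqref{eq:cov}, every finite $S\subset Z(\BB)$, regarded as a subset of its span, satisfies $\omega(S)\le\bar\omega$. The next proof bounds a divergence by Gaussian integration by parts, as is done for linear losses in \cite{ALST}.

\begin{lemma}\label{lem:mean}
Let $F,h\colon S\to\RR$ with $|h(a)-h(s)|\le\delta|a-s|$ for all $a,s\in S$. Let $s_F$ be the almost surely unique minimizer of $F+\langle x,\cdot\rangle$ on $S$. Then
\[
\EE|s_{F+h}-s_F|\le\delta\,\omega(S).
\]
\end{lemma}

\begin{proof}
For $\tau>0$ and $\theta\in[0,1]$, let $\pi$ be the probability vector on $S$ with $\pi_s$ proportional to $\exp(-\tau(F(s)+\theta h(s)+\langle x,s\rangle))$. Its mean $\bar s(\theta,x)=\sum_s\pi_ss$ satisfies
\[
\partial_\theta\bar s=-\frac\tau2\sum_{a,s}\pi_a\pi_s(h(a)-h(s))(a-s),\qquad
\operatorname{div}_x\bar s=-\frac\tau2\sum_{a,s}\pi_a\pi_s|a-s|^2 .
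\]
Hence
\[
\EE|\partial_\theta\bar s|\le-\delta\,\EE\operatorname{div}_x\bar s=-\delta\,\EE\langle x,\bar s\rangle\le\delta\,\omega(S).
\]
We integrate over $\theta$ and let $\tau\to\infty$, using bounded convergence.
\end{proof}

The constant is best possible, as $S=\{-1,1\}$, $F=0$, $h(s)=\delta s$ and $\delta\to0$ show.

\begin{theorem}\label{thm:mean}
Let Assumption~\ref{ass:exp} hold, and let $J_1,\dots,J_M$ be independent of $\lambda$. Then, for all $\lambda_1,\lambda_2\in\Lambda_0$,
\[
\EE\|w(\lambda_1)-w(\lambda_2)\|_*\le\frac{(1+2r)\,\bar\omega L}{\varepsilon}\,|\lambda_1-\lambda_2|,
\]
where the distance is taken to be zero if \eqref{eq:Peps} is infeasible.
\end{theorem}

\begin{proof}
We condition on $X_1,\dots,X_M$. Let $S$ be the image under $Z$ of the feasible points of $W_n$, and suppose that it is nonempty. Since $Z$ is injective, we may regard $F=(R+J_0(\lambda_1,\cdot))/\varepsilon$ and $h=(J_0(\lambda_2,\cdot)-J_0(\lambda_1,\cdot))/\varepsilon$ as functions on $S$. By Assumption~\ref{ass:exp} and \eqref{eq:cov}, Lemma~\ref{lem:mean} applies with $\delta=(1+2r)L|\lambda_1-\lambda_2|/\varepsilon$. This gives the estimate for $W_n$. Lemma~\ref{lem:approx} and bounded convergence give it for $W$.
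\end{proof}

Under Assumption~\ref{ass:smooth}, the optimal states are therefore Lipschitz continuous in the mean in $L^2(0,\tf;Y)$. With a dwell time, we obtain a strong norm for the integer control.

\begin{corollary}
In Theorem~\ref{thm:mean}, suppose that the indicator functions of the modes are components of $w$, and that every admissible $v$ is piecewise constant on intervals of length at least $\tau>0$. Then the integer part $v(\lambda)$ of $w(\lambda)$ has the same property, and
\[
\EE\meas\{t:v(\lambda_1)(t)\ne v(\lambda_2)(t)\}\le\frac{12\,\tf(1+2r)\,\bar\omega L}{\tau^{3/2}\,\varepsilon}\,|\lambda_1-\lambda_2|.
\]
\end{corollary}

\begin{proof}
Such integer controls form a compact set in $L^1$, which gives the first assertion. Consider two of them, $v\ne\tilde v$. Their switching times divide $[0,\tf]$ into at most $2\tf/\tau$ intervals. Let $I$ be a longest one on which $v\ne\tilde v$, and let $l$ be its length. Some component $\xi_j$ of $\tilde z-z$ that belongs to a mode has slope $\pm1$ on $I$.

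If $l\ge\tau/3$, then $\|\xi_j\|_{L^2}^2\ge l^3/12\ge\tau l^2/36$. If $l<\tau/3$, one endpoint of $I$ is a switching time of $v$ and the other is one of $\tilde v$. Both controls are then constant on each of the two adjacent intervals of length $\tau-l>l$, so they agree there. On these intervals, $\xi_j$ takes constant values that differ by $l$, and $\|\xi_j\|_{L^2}^2\ge\tau l^2/3$. In both cases,
\[
\meas\{v\ne\tilde v\}\le2\tf l/\tau\le12\,\tf\tau^{-3/2}\|w-\tilde w\|_*.\qedhere
\]
\end{proof}

\section{Joint perturbations}
We now let $\lambda$ act on the constraints as well. For random elements $\zeta_1,\zeta_2$ of a metric space, we write
\[
\dTV(\zeta_1,\zeta_2)=\sup_{E\text{ Borel}}\bigl(\PP(\zeta_1\in E)-\PP(\zeta_2\in E)\bigr),
\]
and we use the same notation for their laws. The Cameron--Martin theorem compares the random problems for $\lambda_1$ and $\lambda_2$ only if their difference is affine in $Z$. We show that, in order to compare their solutions, it suffices to approximate this difference by affine functions to second order at each point.

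We begin with a nonempty finite subset $S$ of a Euclidean space. Let $\mathcal A$ be the space of affine functions $s\mapsto b+\langle x,s\rangle$, with norm $(b^2+|x|^2)^{1/2}$, and let $X$ be a standard Gaussian vector in $\mathcal A^{M+1}$. For $F=(F_0,\dots,F_M)\colon S\to\RR^{M+1}$, consider the minimization of $F_0$ subject to $F_1,\dots,F_M\le0$. We write $\sol(F)=\dagger$ if there is no feasible point, and $\sol(F)=(a,F_0(a))$ if $a$ is the unique minimizer. Then $\sol(F+X)$ is defined almost surely.

We say that $\Psi\colon S\to\RR^{M+1}$ is \emph{supported} by a family $(\ell^a)_{a\in S}$ in $\mathcal A^{M+1}$ if, for every $a$, we have $\Psi\ge\ell^a$ componentwise on $S$ and $\Psi(a)=\ell^a(a)$. In the next proof, the noise is translated by a vector that depends on the minimizer. This device is used in \cite{NRVW} for a fixed feasible set.

\begin{lemma}\label{lem:shift}
Let $\Psi$ be supported by $(\ell^a)$, and let $\Gamma>0$ satisfy $|\ell^a|\le\Gamma$ for all $a$. Fix $a_0\in S$. Let $a(X)$ be the minimizer for $F+X$, or $a_0$ if there is no feasible point, and set $\Theta=\langle X,\ell^{a(X)}\rangle$. Then $\EE\Theta\le0$ and
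\[
\dTV\bigl(\sol(F+X),\sol(F+\Psi+X)\bigr)\le-\EE\Theta+2\Gamma .
\]
\end{lemma}

\begin{proof}
For $a\in S$, let $C_a$ be the set of $x\in\mathcal A^{M+1}$ for which $F+x$ has the unique minimizer $a$. Let $C_\dagger$ be the set for which it is infeasible, and put $\ell^\dagger=\ell^{a_0}$. For $t>0$ and $x\in C_a$, we have
\[
F+t\Psi+(x-t\ell^a)\ge F+x,
\]
with equality at $a$ if $a\ne\dagger$. Raising the cost and the constraints away from a unique minimizer does not change the solution, and raising the constraints preserves infeasibility. Therefore
\[
\sol(F+t\Psi+x-t\ell^a)=\sol(F+x),\qquad x\in C_a,\quad a\in S\cup\{\dagger\}.
\]
In particular, the sets $C_a-t\ell^a$ are pairwise disjoint. The Gaussian density at $x-t\ell^a$ is the density at $x$ multiplied by $\exp(t\langle x,\ell^a\rangle-t^2|\ell^a|^2/2)$. Summing over $a$, we obtain for every Borel set $E$
\begin{equation}\label{eq:minor}
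\PP\bigl(\sol(F+t\Psi+X)\in E\bigr)\ge\EE\Bigl[\mathbf 1_{\{\sol(F+X)\in E\}}\,e^{t\Theta-t^2\Gamma^2/2}\Bigr].
\end{equation}
For the whole space, this gives $\EE e^{t\Theta}\le e^{t^2\Gamma^2/2}$. Jensen's inequality and $t\to0$ yield $\EE\Theta\le0$. The choice $t=1/\Gamma$ and the inequality $\max\{\theta,0\}\le e^{\theta-1}$ yield $\EE\max\{\Theta,0\}\le\Gamma$.

By \eqref{eq:minor} with $t=1$, the distance in the assertion is at most
\[
\EE\max\{1-e^{\Theta-\Gamma^2/2},0\}\le\EE\max\{-\Theta,0\}+\frac{\Gamma^2}2\le-\EE\Theta+\Gamma+\frac{\Gamma^2}2 .
\]
This proves the claim for $\Gamma\le2$. For $\Gamma>2$ it holds because $\dTV\le1$.
\end{proof}

A general perturbation is not supported by affine functions. We therefore subtract a paraboloid, as in the Alexandrov--Bakelman--Pucci method, and compare both problems with the resulting one.

\begin{theorem}\label{thm:finite}
Let $S$ lie in the ball of radius $r$ about the origin, let $\kappa,\delta>0$, and let $F,h\colon S\to\RR^{M+1}$. Suppose that for every $a\in S$ there is $\ell^a\in\mathcal A^{M+1}$ with $|\ell^a|\le\delta$ and
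\[
|h_k(s)-\ell^a_k(s)|\le\kappa|s-a|^2,\qquad s\in S,\quad k=0,\dots,M.
\]
Then
\[
\dTV\bigl(\sol(F+X),\sol(F+h+X)\bigr)\le2\delta+\kappa\sqrt{M+1}\,\bigl(6\,\omega(S)+8r+7r^2\bigr).
\]
\end{theorem}

\begin{proof}
Let every component of $Q(s)$ be $\kappa|s|^2$, and let every component of $q^a(s)$ be $\kappa(2\langle a,s\rangle-|a|^2)$. The components of $Q-q^a$ are $\kappa|s-a|^2$. Thus $Q$, $Q+h$ and $Q-h$ are supported by $(q^a)$, $(q^a+\ell^a)$ and $(q^a-\ell^a)$, respectively. Moreover,
\[
|q^a|\le\Gamma_0:=\kappa\sqrt{M+1}\,(2r+r^2).
\]
We apply Lemma~\ref{lem:shift} to these three maps, each time with $F-Q$ in place of $F$ and with the same $a_0$. The point $a(X)$ is the same in all three cases. Hence the corresponding random variables $\Theta^0,\Theta^+,\Theta^-$ satisfy $\Theta^++\Theta^-=2\Theta^0$. Since $\EE\Theta^-\le0$, it follows that
\[
-\EE\Theta^+\le-2\,\EE\Theta^0 .
\]
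The sum of the components of $X$ is $\sqrt{M+1}\,(b+\langle x,\cdot\rangle)$ with standard Gaussian $(b,x)$. Therefore
\[
-\EE\Theta^0=\kappa\sqrt{M+1}\;\EE\bigl[b|a(X)|^2-2\langle x,a(X)\rangle\bigr]\le\kappa\sqrt{M+1}\,\bigl(r^2+2\,\omega(S)\bigr).
\]
By the triangle inequality through $\sol(F-Q+X)$, the distance in the assertion is at most
\[
(-\EE\Theta^0+2\Gamma_0)+(-\EE\Theta^++2\Gamma_0+2\delta)\le-3\,\EE\Theta^0+4\Gamma_0+2\delta .
\]
Inserting the bounds for $-\EE\Theta^0$ and $\Gamma_0$ finishes the proof.
\end{proof}

The estimate does not involve $F$, the dimension, or the number and separation of the points of $S$. We can therefore pass to the control problem and obtain our main result.

\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass:exp} hold, as it does under Assumption~\ref{ass:smooth}. For all $\varepsilon>0$ and $\lambda_1,\lambda_2\in\Lambda_0$, the solutions of \eqref{eq:Peps} satisfy
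\begin{equation}\label{eq:main}
\dTV\bigl(\out(\lambda_1),\out(\lambda_2)\bigr)\le\frac{C_0L\sqrt{M+1}}{\varepsilon}\,|\lambda_1-\lambda_2|,
\end{equation}
where $C_0=4+6\bar\omega+10r+7r^2$ depends only on $m$ and $\tf$.
\end{theorem}

\begin{proof}
Let $\lambda_1\ne\lambda_2$, and identify $W_n$ with $S=Z(W_n)$, regarded as a subset of its span. By \eqref{eq:cov}, the noise $(X_0,\dots,X_M)$ has the same law on $S$ as $X$. Put
\[
F=\frac1\varepsilon\bigl(R+J_0(\lambda_1,\cdot),J_1(\lambda_1,\cdot),\dots,J_M(\lambda_1,\cdot)\bigr),\qquad
h_k=\frac{J_k(\lambda_2,\cdot)-J_k(\lambda_1,\cdot)}\varepsilon
\]
and $\kappa=L|\lambda_1-\lambda_2|/\varepsilon$. For given $a$ and $k$, project the vector $G$ from Assumption~\ref{ass:exp} onto the span of $S$ and set $\ell^a_k(s)=h_k(a)+\langle G,s-a\rangle/\varepsilon$. Then $|\ell_k^a|\le(2+r)\kappa$. Theorem~\ref{thm:finite} with $\delta=(2+r)\kappa\sqrt{M+1}$ gives \eqref{eq:main} for $\out_n$.

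On a metric space, $\dTV(\zeta_1,\zeta_2)$ is the supremum of $\EE\phi(\zeta_1)-\EE\phi(\zeta_2)$ over continuous $\phi$ with values in $[0,1]$. By Lemma~\ref{lem:approx}, the estimate therefore passes to the limit $n\to\infty$.
\end{proof}

Thus the probability of every measurable property of the solution is Lipschitz continuous in $\lambda$. Examples are feasibility, a given sequence of modes and a bound on the number of switches. Equivalently, the two problems can be coupled so that they have exactly the same solution, except with a probability bounded by the right-hand side of \eqref{eq:main}. As $W$ and $R$ do not enter the constant, it is the same for all time grids and all dwell times.

For $M=0$, the noise raises the original cost by at most $2\bar\omega\varepsilon$ in the mean. Example~\ref{ex:lower} therefore shows that the order $1/\varepsilon$ in Theorems~\ref{thm:mean} and~\ref{thm:main} is optimal.

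We now return to the problem \eqref{eq:P} without noise. Exact feasibility requires a constraint qualification. Let $\nu(\lambda,\theta)$ be the optimal value of \eqref{eq:P} with the constraints tightened to $J_k\le-\theta$, and let $\nu(\lambda)=\nu(\lambda,0)$.

\begin{assumption}[CQ]\label{ass:CQ}
There are $K,\theta_0>0$ such that
\[
\nu(\lambda,\theta)\le\nu(\lambda)+K\theta<\infty\qquad\text{for all }\lambda\in\Lambda_0,\ \theta\in[0,\theta_0].
\]
\end{assumption}

This holds trivially for $M=0$. It also follows from a Slater condition of the type used in \cite{GH}. Suppose that, for each integer control $v$, the problem is convex in $u$ and has an admissible point $\bar u_v$ with $J_1,\dots,J_M\le-\theta_0$ and with cost bounded uniformly in $v$ and $\lambda$. Then replacing a feasible $u$ by $u+(\theta/\theta_0)(\bar u_v-u)$ gives Assumption~\ref{ass:CQ}.

\begin{theorem}\label{thm:selection}
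Under Assumptions~\ref{ass:exp} and~\ref{ass:CQ}, there is a constant $C$, depending only on $m,\tf,M,L,K$ and $\theta_0$, with the following property. For every $\eta\in(0,1]$ there are a finite set $W_\eta\subset W$ and probability measures $\mu_\lambda$ on $W_\eta$, $\lambda\in\Lambda_0$, such that every control in the support of $\mu_\lambda$ is feasible and $\eta$-optimal for \eqref{eq:P}, and
\[
\dTV(\mu_{\lambda_1},\mu_{\lambda_2})\le\frac C\eta\,|\lambda_1-\lambda_2|\qquad\text{for all }\lambda_1,\lambda_2\in\Lambda_0 .
\]
\end{theorem}

\begin{proof}
Put $d=|\lambda_1-\lambda_2|$. It suffices to prove the estimate for $Ld\le\theta_0$, since otherwise it holds with $C=L/\theta_0$. In this range,
\begin{equation}\label{eq:nuLip}
\nu(\lambda_2)\le\nu(\lambda_1,Ld)+Ld\le\nu(\lambda_1)+(K+1)Ld .
\end{equation}

Let $\theta=\eta\min\{\theta_0/4,1/(4K+6)\}$. By Assumption~\ref{ass:exp}, the functions $J_k(\lambda,\cdot)$ are equicontinuous on the compact set $\BB$. We divide $\BB$ into finitely many sets on which all of them oscillate by at most $\theta$. In each set that meets $W$, we choose a point of $W$ at which $R$ is within $\theta$ of its infimum over the intersection. These points form $W_\eta$. By Assumption~\ref{ass:CQ} with $4\theta$, for every $\lambda$ there is a point of $W_\eta$ with
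\begin{equation}\label{eq:comp}
J_1,\dots,J_M\le-3\theta,\qquad R+J_0\le\nu(\lambda)+(4K+3)\theta .
\end{equation}

Consider \eqref{eq:Peps} on $W_\eta$, with $J_k+2\theta$ in place of $J_k$ for $k\ge1$, and with $\varepsilon=\theta/(2(M+1)\bar\omega)$. By Markov's inequality, $\varepsilon\max_k\max_\BB|X_k|\le\theta$ with probability at least $1/2$. On this event, the point from \eqref{eq:comp} is feasible, and the minimizer $w(\lambda)$ satisfies
\[
J_1,\dots,J_M\le-\theta,\qquad R+J_0\le\nu(\lambda)+(4K+5)\theta\le\nu(\lambda)+\eta-\theta .
\]
Define
\[
\begin{aligned}
\gamma(\lambda,w)&=\max\{R(w)+J_0(\lambda,w)-\nu(\lambda)-\eta,\,J_1(\lambda,w),\dots,J_M(\lambda,w)\},\\
\hat\mu_\lambda(w)&=\min\bigl\{1,\max\{0,-\gamma(\lambda,w)/\theta\}\bigr\}\,\PP(w(\lambda)=w).
\end{aligned}
\]
The measure $\hat\mu_\lambda$ has mass at least $1/2$ and is carried by feasible $\eta$-optimal controls. By \eqref{eq:nuLip}, we have $|\gamma(\lambda_1,w)-\gamma(\lambda_2,w)|\le(K+2)Ld$. Together with Theorem~\ref{thm:main}, this gives
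\[
\sum_{w\in W_\eta}|\hat\mu_{\lambda_1}(w)-\hat\mu_{\lambda_2}(w)|\le\Bigl(\frac{2C_0\sqrt{M+1}}\varepsilon+\frac{K+2}\theta\Bigr)Ld .
\]
Normalizing $\hat\mu_\lambda$ to a probability measure $\mu_\lambda$ increases this bound by a factor of at most four. Since $\varepsilon$ and $\theta$ are fixed multiples of $\eta$, the assertion follows.
\end{proof}

By Example~\ref{ex:lower}, no selection has a better order than $1/\eta$ in general. For comparison, the standard estimate for sampling from a Gibbs distribution on $W_\eta$ \cite{McSherryTalwar} gives the order $\eta^{-1}\log|W_\eta|$, which is $\eta^{-2}$ for an $\eta$-net of $\BB$.

\section{Examples}\label{sec:ex}
We first apply the results to the actuator placement problem of \cite[Section~5]{GH}.

\begin{example}
Let $\Omega$ be a bounded domain, and let $\chi_1,\chi_2$ be the characteristic functions of two subdomains. Let $A$ be the Dirichlet Laplacian on $Y=L^2(\Omega)$. The problem is
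\[
\left.\begin{array}{l}
\text{minimize}~\|y-\hat y\|_{L^2(0,\tf;Y)}^2+\|u\|^2_{L^2(0,\tf)}~\text{subject to}\\
\quad\dot y=Ay-u\,(v\chi_1+(1-v)\chi_2),\quad y(0)=\bar y,\\
\quad v(t)\in\{0,1\},\quad0\le u(t)\le a_v(t)+\alpha .
\end{array}\right\}
\]
Here $a_v(t)=0$ during a fixed dead time after each switch, and $a_v(t)=1$ otherwise. The parameter $\lambda=(\bar y,\alpha,\hat y)$ ranges over a bounded subset of $Y\times(0,\infty)\times L^2(0,\tf;Y)$.

We write $u=(a_v+\alpha)\hat u$ with $0\le\hat u\le1$, and we encode $(\hat u,v)$ by
\[
w=\bigl(v,\ v\hat u,\ va_v\hat u,\ (1-v)\hat u,\ (1-v)a_v\hat u,\ \hat u^2,\ a_v\hat u^2\bigr).
\]
The set $W$ of these inputs does not depend on $\lambda$. The source term is $B_\alpha w$, with $B_\alpha\colon\RR^7\to Y$ affine in $\alpha$, and $\|u\|_{L^2}^2=\alpha^2z_6(\tf)+(1+2\alpha)z_7(\tf)$. Moreover,
\[
y(t)=T(t)\bar y+B_\alpha z(t)+A\int_0^tT(t-s)B_\alpha z(s)\,ds .
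\]
Expansion in eigenfunctions and Young's inequality show that $g\mapsto A\int_0^{\,\cdot}T(\cdot-s)g(s)\,ds$ has norm at most one on $L^2(0,\tf;Y)$. Hence the cost is a continuous quadratic polynomial in $Z(w)$ whose coefficients are Lipschitz continuous in $\lambda$. This gives Assumption~\ref{ass:exp} with $R=0$ and $M=0$.

Theorems~\ref{thm:mean}, \ref{thm:main} and~\ref{thm:selection} therefore apply to joint perturbations of the initial state, the control bound and the target. Theorem~\ref{thm:main} still applies if we add parametric nonconvex constraints, such as a lower bound on $\|y\|^2_{L^2(0,\tf;Y)}$, whether or not a Slater point exists.
\end{example}

The last example explains why the noise contains the terms $z_iw_j$. Without them, no estimate like \eqref{eq:main} holds uniformly in $W$.

\begin{example}
Let $\tf=2\pi$, $m=2$, $M=0$, $R=0$ and $J_0=\lambda\int_0^{2\pi}(z_1w_2-z_2w_1)\,dt$, $|\lambda|\le1$. This cost comes from a polynomial system that satisfies Assumption~\ref{ass:smooth}. Let $W$ consist of the $2n$ inputs with primitives
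\[
z^{k,\pm}(t)=\frac1{2n}\,(\pm\sin kt,\ 1-\cos kt),\qquad n<k\le2n .
\]
Their costs are $\pm\lambda\pi k/(2n^2)$. Suppose that the terms $z_iw_j$ are omitted from \eqref{eq:noise}. The functions $(\pm\sin kt,-\cos kt)$ are orthogonal to each other and to constants. So the noise on $W$ is a common term plus independent centered normal variables with standard deviation $\sqrt{2\pi}/(2n)$.

For $\lambda=0$, the minimizer has either sign with probability $1/2$. For $\lambda>0$, the costs of the two families are separated by at least $\lambda\pi/n$. The difference between the minima of two independent samples of $n$ standard normal variables tends to zero in probability. Thus, for any fixed $\lambda,\varepsilon>0$, the minimizer has the negative sign with probability tending to one. The total variation distance between the optimal controls for $0$ and $\lambda$ is therefore at least $1/2-o(1)$ as $n\to\infty$.
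\end{example}

\section{Conclusion}
Optimal controls of mixed-integer problems can jump, but after an arbitrarily small Gaussian perturbation their law is Lipschitz continuous in total variation. This holds for smooth semilinear systems with any set of admissible controls, and it requires neither convexity nor a Slater point. With a Slater-type condition, the Lipschitz continuity of the value in \cite{GH} extends to a randomized selection of feasible, nearly optimal controls of the original problem. In both results, the dependence of the constant on the accuracy is optimal.

We use more smoothness than is needed for the value function. Also, the parameter may move only finitely many constraint functionals, apart from restrictions that can be normalized as in Section~\ref{sec:ex}. Parametric state constraints imposed at every time are not covered.

\begin{thebibliography}{99}

\bibitem{ALST}
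J.~Abernethy, C.~Lee, A.~Sinha, and A.~Tewari.
Online linear optimization via smoothing.
In \emph{Proc. Conference on Learning Theory}, 2014.

\bibitem{ABK}
M.~S. Aronna, J.~F. Bonnans, and A.~Kr\"oner.
Optimal control of infinite dimensional bilinear systems: application to the heat and wave equations.
\emph{Math Program}, 168:717--757, 2018.

\bibitem{BeierVoecking}
R.~Beier and B.~V\"ocking.
Typical properties of winners and losers in discrete optimization.
\emph{SIAM J Comput}, 35(4):855--881, 2006.

\bibitem{BDGR}
A.~Block, Y.~Dagan, N.~Golowich, and A.~Rakhlin.
Smoothed online learning is as easy as statistical learning.
In \emph{Proc. Conference on Learning Theory}, PMLR 178:1716--1786, 2022.

\bibitem{CMS}
K.~Chaudhuri, C.~Monteleoni, and A.~D. Sarwate.
Differentially private empirical risk minimization.
\emph{J Mach Learn Res}, 12:1069--1109, 2011.

\bibitem{DCW}
A.~Dom\'inguez Corella and G.~Wachsmuth.
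Stability and genericity of bang-bang controls in affine problems.
arXiv:2307.05418, 2023.

\bibitem{Felgenhauer}
U.~Felgenhauer.
On stability of bang-bang type controls.
\emph{SIAM J Control Optim}, 41(6):1843--1867, 2003.

\bibitem{Goh}
B.~S. Goh.
Necessary conditions for singular extremals involving multiple control variables.
\emph{SIAM J Control}, 4:716--731, 1966.

\bibitem{GH}
M.~Gugat and F.~M. Hante.
Lipschitz continuity of the value function in mixed-integer optimal control problems.
\emph{Math Control Signals Syst}, 29:3, 2017.

\bibitem{HanteSager}
F.~M. Hante and S.~Sager.
Relaxation methods for mixed-integer optimal control of partial differential equations.
\emph{Comput Optim Appl}, 55(1):197--225, 2013.

\bibitem{KST}
D.~Kifer, A.~Smith, and A.~Thakurta.
Private convex empirical risk minimization and high-dimensional regression.
In \emph{Proc. Conference on Learning Theory}, 2012.

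\bibitem{KimPollard}
J.~Kim and D.~Pollard.
Cube root asymptotics.
\emph{Ann Statist}, 18(1):191--219, 1990.

\bibitem{KumabeYoshida}
S.~Kumabe and Y.~Yoshida.
Lipschitz continuous algorithms for graph problems.
In \emph{Proc. IEEE Symposium on Foundations of Computer Science}, 2023.

\bibitem{Lyons}
T.~J. Lyons.
Differential equations driven by rough signals.
\emph{Rev Mat Iberoamericana}, 14(2):215--310, 1998.

\bibitem{McSherryTalwar}
F.~McSherry and K.~Talwar.
Mechanism design via differential privacy.
In \emph{Proc. IEEE Symposium on Foundations of Computer Science}, 2007.

\bibitem{NRVW}
S.~Neel, A.~Roth, G.~Vietri, and Z.~S. Wu.
Oracle efficient private non-convex optimization.
In \emph{Proc. International Conference on Machine Learning}, 2020.

\bibitem{OsmolovskiiVeliov}
N.~P. Osmolovskii and V.~M. Veliov.
Metric sub-regularity in optimal control of affine problems with free end state.
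\emph{ESAIM Control Optim Calc Var}, 26:47, 2020.

\bibitem{Ota}
H.~Ota.
Sharp bounds for near-maximizers of Gaussian processes.
arXiv:2611.16233, 2026.

\bibitem{Pazy}
A.~Pazy.
\emph{Semigroups of Linear Operators and Applications to Partial Differential Equations}.
Springer-Verlag, New York, 1983.

\bibitem{SpielmanTeng}
D.~A. Spielman and S.-H. Teng.
Smoothed analysis of algorithms: why the simplex algorithm usually takes polynomial time.
\emph{J ACM}, 51(3):385--463, 2004.

\bibitem{SuggalaNetrapalli}
A.~S. Suggala and P.~Netrapalli.
Online non-convex learning: following the perturbed leader is optimal.
arXiv:1903.08110, 2019.

\bibitem{Williams}
A.~C. Williams.
Marginal values in mixed integer linear programming.
\emph{Math Program}, 44:67--75, 1989.

\end{thebibliography}
\end{document}
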